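# HOW MANY ORDERS OF FORGETTING LIKELIHOODS DETERMINE THE RETRAINED MODEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the forget set is uncertain, an unlearning procedure sees only probabilities. Sample-wise forgetting likelihoods do not determine the expected result of retraining, because they omit how removals are correlated. We ask how much correlation must be reported. If we know, for every group of at most $k$ samples, the probability that the whole group is forgotten, how large must $k$ be? For least squares with $N$ samples and $d\le N/2$ features, we prove a sharp threshold at $k=2\sqrt{d(N-d)}$, with a window of width $O(\sqrt N)$. Below it, the likelihoods can be almost useless. Above it, they nearly determine the expected retrained prediction under any dependence. If at most $f$ samples are forgotten and $1\ll d\ll f$, the threshold is $(2+o(1))\sqrt{df}$ for every $N$. We also treat reference-based forget targets, kernel ridge regression, and the entire law of a retrained support vector machine. The upper bounds follow from a polynomial approximation theorem, with optimal leading constant, for weighted packings of subcubes.

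## 1 INTRODUCTION

Harmful training samples often arrive in groups. A faulty annotator corrupts a batch of labels, and an attacker plants many copies of one trigger. A detector that scores samples separately does not say which of them stand or fall together, although the result of retraining depends on this.

Uncertainty-Aware Distributional Unlearning (UADU; Anonymous, 2027) takes one forgetting likelihood per sample and estimates the expected average of predictions over retained references. With exact likelihoods, its Theorem 4.3 bounds the error by $O(\beta)$, where $\beta$ measures uncertainty in the retained weight. That rate is shown to be optimal using two retention mechanisms with equal marginals.

Those two mechanisms, however, are distinguished by a single pairwise probability. It is therefore natural to ask whether pairwise likelihoods remove the obstruction and, if they do not, which order does. When at most $f$ samples are forgotten, order $f$ identifies the whole mechanism. We show that order about $\sqrt f$ is necessary and sufficient for UADU's target, and we locate the threshold for actual least-squares retraining.

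There are two difficulties. Retraining is a rational function of the memberships that can be arbitrarily ill-conditioned. Splitting it into simple pieces produces so many that their errors cannot simply be added. Our argument has one component for each difficulty.

(i) *Cell decomposition* writes the retrained model as an average over events of the form "these $d$ or fewer samples are retained, and those others are forgotten."

(ii) *Square-root truncation* approximates all these events at once, with no loss for their number.

This yields three contributions:

- We prove a sharp threshold for the order of likelihoods needed in least-squares unlearning.
- We prove that every weighted packing of subcubes with width $T$ and at most $d\le T/2$ positive literals has $\varepsilon$-approximate degree at most $2\sqrt{d(T-d)}+O(\sqrt{T\log(3/\varepsilon)})$. The leading term is optimal.
- We show that the minimax error for UADU's target is $\Theta(\beta)e^{-\Theta(k^2/f)}$, and we extend the square-root law to kernel ridge regression and hard-margin classification.

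## 2 RELATED WORKS

### 2.1 Machine Unlearning

Corrective unlearning assumes that only part of the harmful data has been identified (Goel et al., 2024). UADU replaces identification with sample-wise likelihoods, which is the case $k=1$ of our problem. Gunn (2026) predicts the effect of deletions by Taylor expansion under a stability assumption. Our approximations hold for all admissible retain sets and need no stability or conditioning assumption.

### 2.2 Approximate Inclusion–Exclusion and Approximate Degree

Linial & Nisan (1990) and Kahn et al. (1996) estimate the probability of a union from small intersections. Gao & Gao (2026) study adaptive queries for that problem. The approximate degree of symmetric Boolean functions is known up to constant factors (Paturi, 1992; de Wolf, 2008), but retraining is not symmetric in the memberships.

Two earlier bounds are closest to ours. Decision trees of depth $T$ with at most $d$ positive answers have quantum query complexity, and hence approximate degree, $O(\sqrt{dT})$ (Lin & Lin, 2016; Beigi & Taghavi, 2020). For general subcube packings, one can approximate each conjunction to very small error (Buhrman et al., 1999) and add the results, as in Sherstov (2020). This gives $O(\sqrt{dT\log(eN/d)})$ at constant error. Theorem 4.3 below needs no tree, removes the logarithm, and determines the leading constant. The curve $2\sqrt{d(T-d)}$ itself is familiar from coding bounds (McEliece et al., 1977) and from polynomials bounded on a grid (Rakhmanov, 2007).

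## 3 PROBLEM FORMULATION

Let $R\subseteq[N]$ be the retain set and let $M_j=\mathbf 1[j\in R]$. Fix a budget $f\le N$, and call $R$ *admissible* if $N-|R|\le f$. Taking $f=N$ imposes no restriction. A *mechanism* is any law $\mu$ on admissible sets. Its *order-$k$ likelihoods* are

$$p_S=\Pr_\mu[S\cap R=\emptyset],\qquad |S|\le k.$$

Let $g(R)$ be the result of retraining, with values in a normed space. The data, and therefore $g$, are known. The minimax error is

$$\mathcal E_k(g)=\inf_{\mathcal U}\sup_\mu\big\|\mathcal U\big((p_S)_{|S|\le k}\big)-\mathbb E_\mu g(R)\big\|. \tag{1}$$

The expectation of a degree-$k$ polynomial in the $M_j$ is a linear combination of these likelihoods. Thus $\mathcal E_k(g)\le\varepsilon$ whenever such a polynomial approximates $g$ within $\varepsilon$ on admissible sets. In particular $\mathcal E_f(g)=0$, since products of more than $f$ distinct factors $1-M_j$ vanish there.

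Conversely, if $\mu_0$ and $\mu_1$ have the same order-$k$ likelihoods, then

$$\mathcal E_k(g)\ge\tfrac12\|\mathbb E_{\mu_0}g-\mathbb E_{\mu_1}g\|. \tag{2}$$

Throughout, we write $k^\star(n)=2\sqrt{d(n-d)}$.

## 4 METHODS

Section 4.1 decomposes least squares into cells. Section 4.2 approximates any such decomposition and derives the threshold.

### 4.1 Cell Decomposition

**Definition 4.1 (Packing).** A *cell* is a pair $c=(B,U)$ of disjoint subsets of $[N]$, with indicator $\mathbf 1_c(R)=\mathbf 1[B\subseteq R,\ U\cap R=\emptyset]$. A *packing* is a family of cells with weights $w_c\ge0$ such that $\sum_cw_c\mathbf 1_c(R)\le1$ for every $R\subseteq[N]$.

Let $X\in\mathbb R^{N\times d}$ have rows $x_j$, and let $y\in\mathbb R^N$. For $\lambda>0$, define

$$\theta_\lambda(R)=\arg\min_\theta\ \|X_R\theta-y_R\|^2+\lambda\|\theta\|^2.$$

Its limit $\theta_0(R)$ as $\lambda\downarrow0$ is the minimum-norm least-squares solution.

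**Proposition 4.2 (Cells for ridge regression).** *For each $\lambda>0$ there is a packing, all of whose cells have $|B|\le d$, such that for every $R$,*

$$\sum_cw_c\mathbf 1_c(R)=1,\qquad \theta_\lambda(R)=\sum_{c=(B,U)}w_c\mathbf 1_c(R)\,\theta_0(B).$$

Ridge regression is known to be a determinantal average of interpolants (see Dereziński & Mahoney, 2021), but the normalizing determinant depends on $R$. We write its reciprocal as the probability that an auxiliary random set avoids $R$. This uses the Gaussian integral behind the complete monotonicity of inverse determinants (Scott & Sokal, 2014). Appendix A.1 gives the proof.

### 4.2 Square-Root Truncation

**Theorem 4.3 (Approximation of packings).** *Let $1\le d\le T/2$. Let $g=\sum_cw_ca_c\mathbf 1_c$, where $w$ is a packing, $\|a_c\|\le1$, and every cell satisfies $|B|\le d$ and $|B|+|U|\le T$. For each integer $k\ge k^\star(T)$, some polynomial $P$ of degree at most $k$ satisfies*

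$$\max_{R\subseteq[N]}\|P(R)-g(R)\|\le3\exp\Big(-\frac{(k-k^\star(T))^2}{12T}\Big).$$

The proof, in Appendix A.2, extends the vector $(\sqrt{w_c}\,\mathbf 1_c)_c$ analytically, truncates its power series, and squares its coordinates. It is inspired by amplitude constructions in quantum query complexity (Beals et al., 2001; Belovs et al., 2024), although no algorithm is involved. The truncation weights go back to Babenko (1958).

For regression, we first fix the scale of the predictions at a test point $x$.

**Assumption 4.4 (Unit range).** The values $x^\top\theta_0(R)$, over all $R\subseteq[N]$, lie in an interval of length one.

By Proposition 4.2, ridge predictions lie in the same interval. Guessing its midpoint, without reading any likelihood, has error at most $1/2$. Let $\mathcal E_k^{\rm LS}$ be the supremum of $\mathcal E_k(x^\top\theta_\lambda)$ over all $\lambda\ge0$ and all $(X,y,x)$ satisfying Assumption 4.4.

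**Theorem 4.5 (Sharp threshold).** *Let $1\le d\le f/2$ and $T=\min\{N,f+d\}$. Then*

$$\mathcal E_k^{\rm LS}\le\frac32\exp\Big(-\frac{(k-k^\star(T))^2}{12T}\Big)\qquad\text{for }k\ge k^\star(T), \tag{3}$$

$$\mathcal E_k^{\rm LS}\ge\frac12-2\exp\Big(-\frac{(k^\star(f)-k)^2}{16f}\Big)\qquad\text{for }k<k^\star(f). \tag{4}$$

When $f=N$, both bounds are centered at $2\sqrt{d(N-d)}$. The error falls from almost $1/2$ to almost zero within $O(\sqrt N)$ orders. When $1\ll d\ll f$, both centers equal $(2+o(1))\sqrt{df}$, regardless of $N$. The proof is in Appendix A.3. It also shows that the leading term of Theorem 4.3 is optimal.

## 5 COMPARISONS AND EXTENSIONS

### 5.1 Comparison with Sample-Wise Likelihoods

We return to UADU's target, with $[N]$ now indexing the references. Given similarities $s_j\ge0$ and probability vectors $q_j$, let

$$Q(R)=\frac{\sum_js_jM_jq_j}{\sum_js_jM_j}.$$

As in UADU, $Q$ equals a fixed probability vector $q_0$ when the denominator vanishes. Put $\pi_j=\mathbb EM_j$. UADU assumes $\sum_js_j\pi_j>0$ and $\operatorname{Cov}(M)\preceq\kappa\operatorname{diag}(\pi_j(1-\pi_j))$ for some $\kappa\ge1$. Its uncertainty parameter is

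$$\kappa\sum_js_j^2\pi_j(1-\pi_j)\Big/\Big(\sum_js_j\pi_j\Big)^2.$$

Restrict (1) to mechanisms for which this parameter is at most $\beta$. Let $\mathcal E_k^{\rm ref}(\beta)$ be the resulting Euclidean error for $g=Q$, maximized over similarities and predictions.

**Theorem 5.1 (Reference-based targets).** *For $0<\beta\le1$ and $2\le k<f$,*

$$\frac{\beta}{\sqrt2}\Pr\Big[\operatorname{Bin}(f,\tfrac12)<\frac{f-k}2\Big]\le\mathcal E_k^{\rm ref}(\beta)\le6\beta\,e^{-k^2/(48f)}.$$

The binomial probability is at least $ce^{-Ck^2/f}$ for absolute constants $c,C>0$. Thus UADU's $O(\beta)$ rate remains optimal even given all likelihoods of order $O(\sqrt f)$, and the error has Gaussian decay afterwards. The exponent is the classical one for unions. The theorem extends it to arbitrary weighted averages while keeping the factor $\beta$. See Appendix A.4.

### 5.2 Robustness Across Learners

For kernel methods, the number of features can be replaced by the effective dimension. For $\lambda>0$, set

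$$d_\lambda=\operatorname{tr}\big[XX^\top(XX^\top+\lambda I)^{-1}\big],\qquad \Lambda^2=\min_\theta\big(\lambda^{-1}\|X\theta-y\|^2+\|\theta\|^2\big).$$

Both are computed on the original data, and $\Lambda$ is the usual bound on $\|\theta_\lambda(R)\|$. The next result does not use Assumption 4.4.

**Theorem 5.2 (Kernel ridge regression).** *Let $\bar d=d_\lambda+\frac12$. In any feature dimension, for $k\ge2\sqrt{\bar df}$,*

$$\mathcal E_k(\theta_\lambda)\le3\Lambda\exp\Big(-\frac{(k-2\sqrt{\bar df})^2}{12(\bar d+f)}\Big).$$

For classification, we control the entire law of the model. Given labels $y_j=\pm1$, the hard-margin support vector machine (SVM) minimizes $\|\theta\|$ over $\mathbb R^d$ subject to $y_jx_j^\top\theta\ge1$ for $j\in R$. It returns $\bot$ if this is infeasible. Let $\mathcal D_k$ be the supremum of the total variation distance between its output laws, over datasets and pairs of mechanisms with equal order-$k$ likelihoods.

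**Theorem 5.3 (Law of the retrained SVM).** *Let $d,f,T$ be as in Theorem 4.5, and let $k_0=d\sqrt{\lfloor f/d\rfloor}$. Then*

$$\mathcal D_k\le6e^{-(k-k^\star(T))^2/(12T)}\ \text{ for }k\ge k^\star(T),\qquad \mathcal D_k\ge1-\frac{2f}{(k_0-k)^2}\ \text{ for }k<k_0.$$

For $1\ll d\ll f$, the required order therefore lies between $(1-o(1))\sqrt{df}$ and $(2+o(1))\sqrt{df}$. Beyond it, retraining under any mechanism consistent with the likelihoods nearly reproduces the true law. Appendices A.5 and A.6 prove these two theorems.

## 6 CONCLUSION

For least squares, the order of likelihoods needed to determine retraining is about twice the geometric mean of the dimension and the forget budget, when the budget is the much larger of the two. Likelihoods of any fixed order, including pairwise ones, do not improve UADU's worst-case rate.

These are worst-case statements about information. Our estimators use exact likelihoods, and we make no claim about running time, noisy inputs, or deep networks. Parameter count alone does not govern general learners: the median of binary labels is a majority function, which has linear approximate degree (Paturi, 1992). The exact constant remains open for SVMs, and for least squares when $d$ is proportional to $f$ and $N>f$.

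## REFERENCES

Anonymous. Machine unlearning under an uncertain forget set via distributional optimization. ICLR submission, 2027.

K. I. Babenko. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1958.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. *Quantum*, 2020.

A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.

A. Bogdanov, N. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. *RANDOM*, 2019.

Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 2011.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

M. Dereziński and M. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices AMS*, 2021.

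R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Inf. Comput.*, 2008.

A. Gao and W. Gao. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797, 2026.

S. Goel, A. Prabhu, P. Torr, P. Kumaraguru, and A. Sanyal. Corrective machine unlearning. *TMLR*, 2024.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

R. McEliece, E. Rodemich, H. Rumsey, and L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inf. Theory*, 1977.

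R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

E. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Ann. Math.*, 2007.

A. Scott and A. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.*, 2014.

A. Sherstov. Algorithmic polynomials. *SIAM J. Comput.*, 2020.

## A PROOFS

### A.1 Proof of Proposition 4.2

Let $K=XX^\top/\lambda$. Write $K_B$ for a principal submatrix, with $\det K_\emptyset=1$.

**Step 1: Averaging interpolants.** Apply the expansion $\det(I+H)=\sum_B\det H_B$ to $H=t(K_R+\varepsilon y_Rb_R^\top)$, where $t>0$ and $b\in\mathbb R^N$. Differentiating at $\varepsilon=0$ gives

$$t\det(I+tK_R)\,b_R^\top(I+tK_R)^{-1}y_R=\sum_{\emptyset\ne B\subseteq R}t^{|B|}b_B^\top\operatorname{adj}(K_B)y_B. \tag{5}$$

Take $t=1$ and $b=Xx/\lambda$ for arbitrary $x$. The left side is $\det(I+K_R)\,x^\top\theta_\lambda(R)$. If $K_B$ is invertible, its summand is $\det(K_B)\,x^\top\theta_0(B)$. Otherwise $K_B\operatorname{adj}(K_B)=0$, so $X_B^\top\operatorname{adj}(K_B)=0$ and the summand vanishes. Hence

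$$\theta_\lambda(R)=\sum_{B\subseteq R}\frac{\det K_B}{\det(I+K_R)}\,\theta_0(B). \tag{6}$$

These coefficients sum to one and vanish when $|B|>d$.

**Step 2: Removing the denominator.** Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^d$. Given $\xi$, put each $j$ in a set $V$ independently with probability $1-e^{-|x_j^\top\xi|^2/\lambda}$. Then

$$\Pr[V\cap R=\emptyset]=\mathbb E\,e^{-\xi^*X_R^\top X_R\xi/\lambda}=\frac1{\det(I+K_R)}.$$

For disjoint $B$ and $U$, set $w_{(B,U)}=\det(K_B)\Pr[V=U]$. For fixed $B\subseteq R$, summing over all $U$ disjoint from $R$ gives the coefficient in (6). □

### A.2 Proof of Theorem 4.3

We prove a weighted version, which is also needed for Theorem 5.2.

**Lemma A.1.** *Let $0<d\le m$ be real numbers and let $T=d+m$. Let $g=\sum_cw_ca_c\mathbf 1_c$ with $w_c\ge0$ and $\|a_c\|\le1$. Suppose that, for all $R\subseteq[N]$ and $0\le v\le u<1$,*

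$$\sum_{c=(B,U)}\frac{w_c\mathbf 1_c(R)}{(1-u)^{|B|}(1-v)^{|U|}}\le W(u,v):=\exp\Big(\frac{du}{1-u}+\frac{mv}{1-v}\Big). \tag{7}$$

*If $k\le T$ is an integer and $\Delta:=k-2\sqrt{dm}\ge0$, then some polynomial of degree at most $k$ approximates $g$ uniformly within $3e^{-\Delta^2/(12T)}$.*

*Proof.* Taking $u=v=0$ shows that $w$ is a packing. If $\Delta=0$, the zero polynomial suffices, so assume $\Delta>0$.

**Step 1: A rational substitute for one membership.** Fix $0<v\le u<1$, and set

$$\tau=\sqrt{uv},\qquad r=\sqrt{\frac{1+\tau}{1-\tau}},\qquad A(z)=\frac{\sqrt v\,(1+z)}{\sqrt v\,(1+z)+\sqrt u\,(1-z)}.$$

Then $A(1)=1$ and $A(-1)=0$. If $A$ has a pole, its squared modulus is $(u+v+2\tau)/(u+v-2\tau)$. This exceeds $r^2$ because $u+v<2$. Thus $A$ is analytic on a neighborhood of $|z|\le r$.

On $|z|=r$, the denominator has squared modulus $v|1+z|^2+u|1-z|^2+2\tau(1-r^2)$. Moreover,

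$$2\tau(1-r^2)=-2\tau^2(1+r^2)=-uv\big(|1+z|^2+|1-z|^2\big).$$

The squared modulus therefore equals $v(1-u)|1+z|^2+u(1-v)|1-z|^2$. Dividing by it gives

$$(1-u)|A(z)|^2+(1-v)|1-A(z)|^2=1\qquad(|z|=r). \tag{8}$$

**Step 2: Bounding all cells together.** Put $\sigma_j=2M_j-1$, and define a vector $\psi(z)$ with coordinates

$$\psi_c(z)=\sqrt{w_c}\prod_{j\in B}A(z\sigma_j)\prod_{j\in U}\big(1-A(z\sigma_j)\big).$$

We have $\psi_c(1)^2=w_c\mathbf 1_c(R)$, so $\|\psi(1)\|_2\le1$. In the expansion $\psi(z)=\sum_{l\ge0}\psi^{(l)}z^l$, each coordinate of $\psi^{(l)}$ is a real polynomial of degree at most $l$ in $\sigma$.

Fix $R$ and $|z|=r$. By (8), the numbers $\rho_j=(1-u)|A(z\sigma_j)|^2$ lie in $[0,1]$, and $1-\rho_j=(1-v)|1-A(z\sigma_j)|^2$. Let $R'$ contain each $j$ independently with probability $\rho_j$. Then (7) gives

$$\|\psi(z)\|_2^2=\mathbb E\sum_c\frac{w_c\mathbf 1_c(R')}{(1-u)^{|B|}(1-v)^{|U|}}\le W(u,v).$$

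**Step 3: Truncating and squaring.** Let $J=\lfloor k/2\rfloor+1$ and

$$\widetilde\psi=\sum_{l<J}\big(1-r^{2(l-J)}\big)\psi^{(l)}.$$

The Poisson kernel $\mathcal P(t)=\sum_{l\in\mathbb Z}r^{-|l|}e^{ilt}$ is nonnegative and has mean one. Comparing coefficients shows that

$$\psi(1)-\widetilde\psi=\frac{r^{-J}}{2\pi}\int_0^{2\pi}\psi(re^{it})\,e^{-iJt}\,\mathcal P(t)\,dt.$$

Since $r\ge e^\tau$ and $2J\ge k$,

$$\|\psi(1)-\widetilde\psi\|_2^2\le\delta^2:=e^{-k\tau}W(u,v).$$

The polynomial $P=\sum_ca_c\widetilde\psi_c^{\,2}$ has degree at most $2(J-1)\le k$. By Cauchy–Schwarz,

$$\|P-g\|\le\sum_c\big|\widetilde\psi_c^{\,2}-\psi_c(1)^2\big|\le\delta(2+\delta).$$

**Step 4: Choosing the parameters.** For $s>0$, define $h_1\ge h_2>0$ by

$$h_1(\sqrt d+h_1)=h_2(\sqrt m+h_2)=s.$$

By continuity, we can choose $s$ so that $2(\sqrt d+h_1)(\sqrt m+h_2)=k$. Take $u=h_1^2/s$ and $v=h_2^2/s$. Then $0<v\le u<1$, and

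$$k\tau=2s,\qquad \frac{du}{1-u}=h_1\sqrt d,\qquad \frac{mv}{1-v}=h_2\sqrt m.$$

Thus $\delta^2=e^{-I}$ with $I=h_1^2+h_2^2$. Also,

$$\Delta=2(h_2\sqrt d+h_1\sqrt m)+2h_1h_2\le2\sqrt{TI}+I.$$

If $I<\Delta^2/(6T)$, then $\Delta\le T$ makes the right side smaller than $(2/\sqrt6+1/6)\Delta<\Delta$, a contradiction. Hence $\delta\le e^{-\Delta^2/(12T)}\le1$, and the error is at most $3\delta$. □

We now deduce Theorem 4.3. If $k\ge T$, take $P=g$. Otherwise put $m=T-d$. For $v\le u$, every cell satisfies

$$(1-u)^{-|B|}(1-v)^{-|U|}\le(1-u)^{-d}(1-v)^{-m}\le W(u,v).$$

The packing condition then gives (7). □

### A.3 Proof of Theorem 4.5

All our lower bounds use the following construction. It adapts the squared dual polynomial of Bogdanov et al. (2019), which corresponds to taking $\phi$ to be a point mass. Fourier weights refer to the orthonormal Walsh basis of $\ell_2(2^{[n]})$.

**Lemma A.2.** *Let $\phi$ be a real unit vector whose Fourier weight on levels at least $(n-k)/2$ is $\eta^2<1$. There are laws $\nu_0$ and $\nu_1$, supported on even and odd sets respectively, with equal order-$k$ likelihoods. Their average $\nu$ satisfies*

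$$d_{\rm TV}(\nu,\phi^2)\le\eta,\qquad \nu(\operatorname{supp}\phi)\ge1-\eta^2.$$

*Proof.* Project $\phi$ onto levels below $(n-k)/2$ and normalize, obtaining $\phi'$. Then $\langle\phi,\phi'\rangle^2=1-\eta^2$. The law $\nu=(\phi')^2$ has degree less than $n-k$, so $(-1)^{|R|}\nu(R)$ has only Fourier levels above $k$. It is therefore orthogonal to every polynomial of degree at most $k$, including constants. Hence $(1\pm(-1)^{|R|})\nu(R)$ are the required laws.

Cauchy–Schwarz gives both $d_{\rm TV}(\nu,\phi^2)\le\frac12\|\phi-\phi'\|_2\|\phi+\phi'\|_2=\eta$ and $\nu(\operatorname{supp}\phi)\ge\langle\phi,\phi'\rangle^2$. □

For $n\le f$, we regard these laws as mechanisms by always retaining the samples outside $[n]$.

**Step 1: Upper bound.** Let $o$ be the midpoint of the interval in Assumption 4.4. For $\lambda>0$, Proposition 4.2 represents $2(x^\top\theta_\lambda-o)$ by a packing with values $a_c=2(x^\top\theta_0(B)-o)\in[-1,1]$. Discard the cells with $|U|>f$, which contain no admissible set. The remaining cells have $|B|+|U|\le T$, so Theorem 4.3 gives (3).

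The error $\mathcal E_k(g)$ is 1-Lipschitz in $g$ under the uniform norm. The case $\lambda=0$ therefore follows by taking a limit.

**Step 2: Least squares can compute a truncated parity.** For $j\le f$, let

$$x_j=\big(1,\varepsilon j,\dots,(\varepsilon j)^{d-1}\big),$$

and let $x_j=0$ otherwise. Put $y=X\mathbf 1$. Then $\theta_0(R)$ is the projection of $\mathbf 1$ onto the row space of $X_R$.

Write $i=|R\cap[f]|$. If $i\ge d$, this space is $\mathbb R^d$. If $0<i<d$, the nonzero rows form a matrix $[V_1\ V_2]\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{d-1})$, where $V_1$ is an invertible $i\times i$ Vandermonde matrix. Multiplying on the left by $\operatorname{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{1-i})V_1^{-1}$ gives $[I_i\ \ O(\varepsilon)]$. The row space thus converges to the span of the first $i$ coordinate vectors.

For $x=(1,-1,1,\dots)$, it follows that

$$x^\top\theta_0(R)\longrightarrow g_0(R):=\min\{i,d\}\bmod2\qquad(\varepsilon\to0),$$

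uniformly over the finitely many $R$. Rescaling $x$ by $1-o(1)$ enforces Assumption 4.4. Hence $\mathcal E_k^{\rm LS}\ge\mathcal E_k(g_0)$.

**Step 3: Indistinguishable mechanisms.** Let $\Delta=k^\star(f)-k>0$. Write $d/f=\sin^2\omega_*$ with $0<\omega_*\le\pi/4$, so that $k^\star(f)=f\sin2\omega_*$. Choose $\omega\in(0,\omega_*)$ with $f\sin2\omega=k+\Delta/2$. Then $\omega_*-\omega\ge\Delta/(4f)$.

Apply Lemma A.2 with $n=f$ and $\phi(R)=(\sin\omega)^{|R|}(\cos\omega)^{f-|R|}$. Under the Fourier weights of $\phi$, the level is $\operatorname{Bin}(f,(1-\sin2\omega)/2)$, with mean $(f-k)/2-\Delta/4$. Hoeffding's inequality gives $\eta^2\le e^{-\Delta^2/(8f)}$.

Under $\phi^2$, the size $|R|$ is $\operatorname{Bin}(f,\sin^2\omega)$. By Jensen's inequality, the Bernoulli divergence satisfies

$$\mathrm{KL}(\sin^2\omega_*\,\|\sin^2\omega)\ge-2\log\cos(\omega_*-\omega)\ge(\omega_*-\omega)^2.$$

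Chernoff's bound gives $\Pr_{\phi^2}[|R|>d]\le e^{-\Delta^2/(16f)}$. Therefore $\nu(|R|>d)\le2e^{-\Delta^2/(16f)}$.

On sets of size at most $d$, the function $g_0$ equals parity. Consequently,

$$\mathbb E_{\nu_1}g_0-\mathbb E_{\nu_0}g_0\ge1-2\nu(|R|>d).$$

Inequality (2) now proves (4). □

### A.4 Proof of Theorem 5.1

**Step 1: Cells for weighted averaging.** Order the references with $s_j>0$ by independent exponential clocks of rates $s_j$. The first retained one is $j\in R$ with probability $s_j/\sum_{l\in R}s_l$.

For each ordering, take the cells $(\{j\},\{\text{predecessors of }j\})$ with values $q_j$, together with the cell $(\emptyset,\{j:s_j>0\})$ with value $q_0$. These partition $2^{[N]}$. Averaging over orderings represents $Q$ by a packing.

Discard the cells with $|U|>f$, and apply Theorem 4.3 with $d=1$ and $T=f+1$. We obtain a polynomial $P$ of degree at most $k-2$ whose error on admissible sets is at most

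$$3\exp\Big(-\frac{(k-2-2\sqrt f)_+^2}{12(f+1)}\Big)\le6e^{-k^2/(48f)}.$$

Here we take $P=0$ if the positive part vanishes. The inequality uses $(k-4\sqrt f)_+^2\ge k^2/2-16f$ and $3e^{2/3}<6$.

**Step 2: Gaining the factor $\beta$.** Put

$$Z=\frac{\sum_js_jM_j}{\sum_js_j\pi_j},\qquad q^\pi=\frac{\sum_js_j\pi_jq_j}{\sum_js_j\pi_j}.$$

As in UADU's proof, $L=Z(Q-q^\pi)$ is linear in $M$, and the covariance assumption gives $\mathbb E(Z-1)^2\le\beta$. Define

$$\widetilde P=q^\pi+(2-Z)L+(Z-1)^2(P-q^\pi).$$

This polynomial has degree at most $k$, and its coefficients depend on the mechanism only through $\pi$. Its expectation is therefore computable from the likelihoods. The identity $Q-\widetilde P=(Z-1)^2(Q-P)$ proves the upper bound.

**Step 3: Lower bound.** Take $s_j=1$ and $q_j=e_1$ for $j\le f$, take $s_j=0$ otherwise, and let $q_0=e_2$. Apply Lemma A.2 with $n=f$ and $\phi=\mathbf 1_{\{\emptyset\}}$. Its Fourier weights are uniform, so

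$$\nu_1(\emptyset)=0,\qquad \nu_0(\emptyset)\ge2\Pr\big[\operatorname{Bin}(f,\tfrac12)<(f-k)/2\big].$$

Let $\mu_i$ follow $\nu_i$ with probability $t=\beta/2$ and otherwise forget nothing. Only $f$ memberships are random, so Cauchy–Schwarz permits $\kappa=f$. Since $\pi_j\ge1-t$, the uncertainty parameter is at most $t/(1-t)\le\beta$. The two expected targets are at distance $\sqrt2\,t\,\nu_0(\emptyset)$, and (2) finishes the proof. □

### A.5 Proof of Theorem 5.2

We work in the finite-dimensional span of the features. We may assume $\Lambda>0$ and $k<f$, since otherwise the error is zero. In particular, $\bar d\le f$.

**Step 1: Moments of the interpolants.** Let $t=1/(1-u)\ge1$. The optimal ridge objective on $R$ equals $y_R^\top(I+K_R)^{-1}y_R$, and it is at most $\lambda\Lambda^2$. Thus $y_R^\top(I+tK_R)^{-1}y_R\le\lambda\Lambda^2$.

Take $b=y$ in (5). All summands are nonnegative, and $y_B^\top K_B^{-1}y_B=\lambda\|\theta_0(B)\|^2$ when $K_B$ is invertible. Hence

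$$\sum_{B\subseteq R}t^{|B|}\det(K_B)\|\theta_0(B)\|^2\le t\Lambda^2\det(I+tK_R).$$

By Cauchy–Schwarz,

$$\sum_{B\subseteq R}\frac{t^{|B|}\det K_B}{\det(I+K_R)}\cdot\frac{\|\theta_0(B)\|}{\Lambda}\le\sqrt t\,\frac{\det(I+tK_R)}{\det(I+K_R)}\le e^{(t-1)\bar d}. \tag{9}$$

For the last inequality, write the determinant ratio as $\prod_i\big(1+(t-1)\gamma_i/(1+\gamma_i)\big)$, where $\gamma_i$ are the eigenvalues of $K_R$. Interlacing gives $\sum_i\gamma_i/(1+\gamma_i)\le d_\lambda$, and $\sqrt t\le e^{(t-1)/2}$.

**Step 2: Approximation.** Take the decomposition of Appendix A.1 and discard the cells with $|U|>f$. Absorb $\|\theta_0(B)\|/\Lambda$ into the weights, leaving unit vectors as values. The result represents $\theta_\lambda/\Lambda$ on admissible sets. Since $t-1=u/(1-u)$ and $(1-v)^{-f}\le e^{fv/(1-v)}$, inequality (9) verifies (7) with $(d,m)=(\bar d,f)$. Lemma A.1 completes the proof. □

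### A.6 Proof of Theorem 5.3

**Step 1: Cells from support vectors.** This is an instance of the hypercube partitions associated with nondegenerate optimization problems (Brise & Gärtner, 2011). We give the argument in order to cover degenerate data.

Absorb the labels into the rows of $X$, and replace the constraints by $x_j^\top\theta\ge b_j$ with $b_j>0$. Feasibility is unchanged. For each $B$ indexing linearly independent rows, put

$$\alpha_B=(X_BX_B^\top)^{-1}b_B,\qquad \vartheta_B=X_B^\top\alpha_B.$$

The entries of $\alpha_B$ and the slacks $x_j^\top\vartheta_B-b_j$, for $j\notin B$, are finitely many nonzero linear forms in $b$. Choose a sequence $b\to\mathbf 1$ along which all of them have constant nonzero signs.

For each $B$ with $\alpha_B>0$, including $B=\emptyset$, let $U_B$ be the set of indices with negative slack. If $R$ lies in the cell $(B,U_B)$, the Karush–Kuhn–Tucker (KKT) conditions show that its unique optimum is $\vartheta_B$. The tight constraints are exactly $B$, so these cells are disjoint.

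Conversely, let $R$ be feasible. By the KKT conditions and the conic Carathéodory theorem, its optimum is a positive combination of independent tight rows. Hence $R$ lies in one of the cells. Letting $b\to\mathbf 1$ in the KKT conditions shows that the original SVM is constant on each cell.

**Step 2: Upper bound.** Consider any event about the output. By complementing it if necessary, assume that it excludes $\bot$. Its indicator is then a sum over disjoint cells with $|B|\le d$. Discard those with $|U|>f$ and apply Theorem 4.3. The approximating polynomial has the same expectation under both mechanisms. The two probabilities of the event therefore differ by at most twice the approximation error.

**Step 3: Lower bound.** Let $\ell=\lfloor f/d\rfloor$, and divide the first $n=d\ell$ samples into $d$ blocks of size $\ell$. Give every sample the label $+1$. Samples in block $i$ have feature $e_i$, and all remaining samples have feature $2\cdot\mathbf 1$. Coordinate $i$ of the retrained model equals one exactly when $R$ meets block $i$. The model therefore reveals the parity of $|R\cap[n]|$ whenever $R$ contains at most one sample from each block.

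On one block, let $\phi_1$ equal $1/\sqrt2$ at the empty set, $1/\sqrt{2\ell}$ at each singleton, and zero elsewhere. Put $\phi=\phi_1^{\otimes d}$. If $H$ is the adjacency operator of the $\ell$-dimensional cube, direct calculation gives

$$\langle\phi_1,H\phi_1\rangle=\sqrt\ell,\qquad \|H\phi_1\|_2^2=2\ell-1.$$

A character of level $l$ is an eigenvector of $H$ with eigenvalue $\ell-2l$. Under the Fourier weights of $\phi$, the variable $n-2(\text{level})$ thus has mean $d\sqrt\ell=k_0$ and variance $d(\ell-1)\le f$. Chebyshev's inequality gives $\eta^2\le f/(k_0-k)^2$.

If this bound is at least one, the claim is trivial. Otherwise apply Lemma A.2. The model reveals parity on $\operatorname{supp}\phi$, so its laws under $\nu_0$ and $\nu_1$ are at total variation distance at least $1-2\eta^2$. □
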